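# THE COST OF POTENTIALITY FOR INVERSE-STRONGLY MONOTONE EQUATIONS IN FINITE-DIMENSIONAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much better an inverse-strongly monotone equation can be conditioned than every potential one on the same $n$-dimensional real normed space $E$. If $\kappa(E)$ and $\kappa_{\rm pot}(E)$ are the best condition numbers in the two classes, then $\kappa_{\rm pot}(E)\le152\sqrt{n\,\kappa(E)}$. We construct spaces that attain this bound, up to powers of $\log n$, over the whole range of $\kappa(E)$. In particular, for every $\varepsilon>0$ the number $\kappa(E)$ can stay bounded while $\kappa_{\rm pot}(E)$ grows at least like $n^{1/2-\varepsilon}$. Consequences are drawn for Galerkin approximation and for the stabilizer in Browder–Tikhonov regularization. It also follows that the largest ratio of the martingale type 2 constant to the Rademacher type 2 constant in dimension $n$ is $n^{1/4}$, up to a logarithmic factor.

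*2020 Mathematics Subject Classification.* 47H05, 47J06, 46B07, 46B09.

*Key words and phrases.* inverse-strongly monotone mapping, potential mapping, condition number, Browder–Tikhonov regularization, martingale type.

## 1. Introduction

Recovering an unknown from several indirect measurements leads to a system $A_i(x)=f_i$, $i=0,\dots,N$, in a Banach space, with only approximations $f_i^\delta$ of the data available. When the $A_i$ are monotone, one combines the equations, adds a stabilizer, and passes to a finite-dimensional subspace. The constants in the resulting estimates depend on the geometry of that subspace and may grow with its dimension.

Buong [8] regularized such systems in 2006 under the assumption that all the mappings are potential, that is, gradients of convex functionals. Huong, Kim and Thuy [11] assumed instead that $A_0$ is monotone and hemicontinuous and that the other mappings are inverse-strongly monotone. They studied the equation

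$$A_0(x)+\alpha^\mu\sum_{i=1}^N\big(A_i(x)-f_i^\delta\big)+\alpha U(x-x^+)=f_0^\delta,\qquad \alpha>0,\quad 0<\mu<1, \tag{1.1}$$

and its finite-dimensional approximations. Their stabilizer $U$ is the duality mapping, whose modulus of monotonicity enters their convergence rate estimates. It is still potential, as are the subdifferential stabilizers of [10].

This raises the question of how much is gained, on a space of dimension $n$, by giving up potentiality. Let $\kappa(E)$ be the best condition number of an inverse-strongly monotone equation on $E$, and let $\kappa_{\rm pot}(E)$ be the best one among potential equations (Definition 2.2). After inversion of the mappings, the same numbers measure the best strongly monotone stabilizer and the best strongly convex stabilizer on $E^*$. We prove that, with absolute constants $c,C>0$ and for $n\ge2$,

$$\frac{c\sqrt n}{\log^3 n}\ \le\ \sup_{\dim E=n}\frac{\kappa_{\rm pot}(E)}{\kappa(E)}\ \le\ C\sqrt n. \tag{1.2}$$

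The main result is the lower bound. For $0<\varepsilon\le1/4$ we construct an $n$-dimensional space with

$$\kappa(E)\le C\varepsilon^{-2},\qquad \kappa_{\rm pot}(E)\ge c\,\varepsilon\, n^{1/2-2\varepsilon}.$$

The potential side of this comparison is classical. Strongly convex functions of quadratic growth correspond to 2-uniformly convex renormings [7], which Pisier [16] characterized by martingale inequalities. Such inequalities also govern online convex optimization [20]. The closest earlier examples are those of Pisier [17], James [12] and Pisier and Xu [18], which separate Rademacher type from martingale type. The standard martingale of length $k$ in a nonreflexive space uses about $2^k$ vectors, so it gives a gap that is only logarithmic in the dimension. Our examples give a polynomial gap between the two type constants, with the optimal exponent. We know of no earlier polynomial separation.

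Several ingredients are borrowed. The upper bound combines John's theorem with Gaussian smoothing, as used in [9]. The summation over scales in Section 4 is in the spirit of [18]. The weighted tree norms of Section 5 belong to the families studied in [14, 15], and random projections of tree-sparse vectors appear in [5]. Bounding the support of a solution through its optimality condition is a familiar argument for the Lasso [6].

Section 2 fixes the definitions, and Section 3 proves the upper bound. Section 4 constructs a strongly monotone mapping on a space of exponential dimension attached to a binary tree. Section 5 reduces the dimension to roughly the square of the depth of the tree. Section 6 returns to Galerkin approximation and to (1.1).

## 2. Preliminaries

All spaces are real, and they are finite-dimensional except in Theorem 6.1. We write $\langle\cdot,\cdot\rangle$ for the duality pairing, $|\cdot|$ for the Euclidean norm and $\#S$ for the cardinality of $S$. The letters $c,C$ denote positive absolute constants that may change from line to line.

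**Definition 2.1.** A mapping $A:E\to E^*$ is *$\lambda$-inverse-strongly monotone* ($\lambda$-ism), where $\lambda>0$, if

$$\langle Au-Av,u-v\rangle\ge\lambda\|Au-Av\|^2\qquad\forall\,u,v\in E.$$

It is *potential* if it is the gradient of a convex function.

Suppose that $A$ is $\lambda$-ism, $Au^0=f$, and $\|u-u^0\|\le K\|Au-f\|$ for all $u$. Then $K/\lambda$ is a condition number for the equation $Au=f$. It is unchanged by translations and by scaling of $A$, so we may take $u^0=0$, $f=0$ and $\lambda=1$.

**Definition 2.2.** The number $\kappa(E)$ is the infimum of all $K$ for which some 1-ism mapping $A:E\to E^*$ satisfies

$$A(0)=0,\qquad \|u\|\le K\|Au\|\quad\forall\,u\in E. \tag{2.1}$$

The number $\kappa_{\rm pot}(E)$ is the same infimum over potential mappings.

If $\dim E=n$, then $1\le\kappa(E)\le\kappa_{\rm pot}(E)\le n$. For the last inequality, take the identity in a Euclidean structure with $|u|\le\|u\|\le\sqrt n\,|u|$.

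**Definition 2.3.** The *martingale type 2 constant* $M(E)$ is the least $M$ such that

$$\mathbb E\Big\|\sum_l d_l\Big\|^2\le M^2\sum_l\mathbb E\|d_l\|^2$$

for all finite sequences of mean-zero martingale differences in $E$. The *Rademacher type 2 constant* $T(E)$ is defined in the same way, with $d_l=\eta_lu_l$ for fixed vectors $u_l$ and independent uniform signs $\eta_l$.

We use the following standard facts.

**(F1)** Continuous monotone mappings on the whole space, subdifferentials of finite convex functions, and inverses of maximal monotone operators are maximal monotone. So is the sum of two maximal monotone operators, one of which is everywhere defined. A maximal monotone operator is onto if $\langle x^*,x\rangle\ge\theta\|x\|^2$ on its graph for some $\theta>0$. See [1, Chapter 1] and [19, Chapter 12].

**(F2)** Let $B:\mathbb R^m_+\to\mathbb R^m$ be continuous, with $\langle Bz,z\rangle\ge\theta|z|^2$ for some $\theta>0$. For every $f$ there is $z\ge0$ with $Bz\ge f$ and $\langle Bz-f,z\rangle=0$ [13, Chapter I].

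**(F3)** For a differentiable convex function $\varphi$ on $E$, the following are equivalent (see [2]): $\varphi'$ is $L$-Lipschitz; $\varphi'$ is $1/L$-ism; and

$$\varphi(u+h)\le\varphi(u)+\langle\varphi'(u),h\rangle+\tfrac L2\|h\|^2\qquad\forall\,u,h\in E.$$

## 3. Upper estimate for the condition number

**Lemma 3.1.** *We have $T(E)^2\le4\kappa(E)$ and $M(E)^2\le4\kappa_{\rm pot}(E)$.*

*Proof.* Let $A$ be 1-ism and satisfy (2.1), and let $J_*$ be the subdifferential of $\frac12\|\cdot\|^2$ on $E^*$. By (F1), $A^{-1}+KJ_*$ is onto. So each $u\in E$ can be written as $u=v+Kw$ with $x=Av$ and $w\in J_*x$. Two such representations satisfy

$$\|x-x'\|^2\le\langle x-x',v-v'\rangle\le\langle x-x',u-u'\rangle.$$

Hence $\tilde Au:=x$ is well defined and 1-Lipschitz. Since $\|u\|\le2K\|x\|$, we also have $\langle\tilde Au,u\rangle\ge K\|x\|^2\ge\|u\|^2/(4K)$. For $S=\sum\eta_lu_l$, independence gives

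$$\frac{\mathbb E\|S\|^2}{4K}\le\mathbb E\langle\tilde AS,S\rangle=\sum_l\mathbb E\big\langle\tilde AS-\tilde A(S-\eta_lu_l),\eta_lu_l\big\rangle\le\sum_l\|u_l\|^2.$$

This proves the first inequality.

Now let $A=\varphi'$ with $\varphi$ convex and $\varphi(0)=0$, so that $\varphi\ge0$. Given $u$, let $v$ minimize $\varphi(v)+\|v-u\|^2/(2K)$. Then $\|v-u\|=K\|Av\|\ge\|v\|$, and therefore

$$\varphi(u)\ge\frac{\|v-u\|^2}{2K}\ge\frac{\|u\|^2}{8K}.$$

Applying (F3) at each step of a martingale gives $\mathbb E\varphi(\sum d_l)\le\frac12\sum\mathbb E\|d_l\|^2$. The second inequality follows. $\square$

**Theorem 3.2.** *If $\dim E=n$, then*

$$\kappa_{\rm pot}(E)\le76\sqrt n\,T(E)\le152\sqrt{n\,\kappa(E)}.$$

*Proof.* By John's theorem in its dual form [3], there are a Euclidean structure with $|u|\le\|u\|$, vectors $u_i$ with $|u_i|=\|u_i\|=1$, and weights $c_i>0$ such that $\sum c_iu_i\otimes u_i=I$ and $\sum c_i=n$. A standard Gaussian vector $g$ is thus a sum of independent standard Gaussian multiples of the vectors $\sqrt{c_i}\,u_i$. Conditioning on the absolute values of the coefficients gives $\mathbb E\|g\|\le\sigma$, where $\sigma:=\sqrt n\,T(E)\ge1$.

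The function $f(u)=\mathbb E\|u+g/\sigma\|$ is smooth, convex and even, and $\|u\|\le f(u)\le\|u\|+1$. Gaussian integration by parts yields

$$f''(u)[h,h]=\sigma\,\mathbb E\Big[\big\langle\nabla\|\cdot\|(u+g/\sigma),h\big\rangle\,(g\cdot h)\Big]\le\sigma\|h\|\,|h|\le\sigma\|h\|^2. \tag{3.1}$$

Let $\gamma$ be the norm with unit ball $\{f\le2\}$, so that $\|u\|/2\le\gamma(u)\le\|u\|$. Convexity on the segment $[0,v]$ and $f(0)\le1$ give $\gamma(v)\le f(v)-1$ whenever $\gamma(v)\ge1$.

Fix $u$ with $\gamma(u)=1$ and put $x=f'(u)/\langle f'(u),u\rangle$. Then $\langle x,u\rangle=1$ and $|\langle x,h\rangle|\le\gamma(h)$ for all $h$. If $\langle x,h'\rangle=0$, then (3.1) and the triangle inequality show that

$$0\le\gamma(u+h')-1\le\min\{\tfrac\sigma2\|h'\|^2,\ \|h'\|\}.$$

Squaring and using homogeneity, we get $\gamma(su+h')^2\le s^2+2\sigma\|h'\|^2$ for all real $s$.

An arbitrary $h$ equals $au+h'$, where $a=\langle x,h\rangle$, $\langle x,h'\rangle=0$ and $\|h'\|\le3\|h\|$. Consequently

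$$\gamma(u+h)^2\le1+2\langle x,h\rangle+19\sigma\|h\|^2.$$

By homogeneity, the convex function $\varphi=\gamma^2/2$ is differentiable and satisfies (F3) with $L=19\sigma$. Moreover $\langle\varphi'(u),u\rangle=\gamma(u)^2\ge\|u\|^2/4$ for every $u$. Thus $\varphi'/L$ satisfies (2.1) with $K=76\sigma$. Lemma 3.1 completes the proof. $\square$

## 4. A strongly monotone mapping on a tree

Fix $0<\varepsilon\le1/4$ and $k=2^d$, where $d\ge0$ is an integer. Consider the binary tree of depth $k$ with root $o$, and let $V$ be its set of nodes other than $o$. We write $s\preceq t$ if $s$ is an ancestor of $t$ or $s=t$. Let $\mathbf 1_{(v,w]}\in\mathbb R^V$ be the indicator of $\{t:v\prec t\preceq w\}$, and let $e_s$ be the unit vectors of $\mathbb R^V$.

A *block of order* $j\in\{0,\dots,d\}$ is a pair $\Delta=(v,j)$, where the depth of $v$ is a multiple of $2^j$ smaller than $k$. Its nodes are the descendants of $v$ at distance $1,\dots,2^j$. Those at distance $2^j$ form its set of leaves $L(\Delta)$. The blocks of a given order partition $V$, and a block of order $i\le j$ lies in exactly one block of order $j$.

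Let $Z$ be the space of families $z=(z_\Delta)$ with $z_\Delta\in\mathbb R^{L(\Delta)}$, and let $Z_+$ be its nonnegative orthant. Put

$$\|z\|_Z^2=\sum_{\Delta=(v,j)}4^{j\varepsilon}\|z_\Delta\|_1^2,\qquad Qz=\sum_{\Delta=(v,j)}\ \sum_{w\in L(\Delta)}z_{\Delta,w}\mathbf 1_{(v,w]}.$$

Let $Y$ be $\mathbb R^V$ with the quotient norm induced by $Q$. Its dual norm is given by

$$\|a\|_{Y^*}^2=\|Q^*a\|_{Z^*}^2=\sum_{\Delta=(v,j)}4^{-j\varepsilon}\max_{w\in L(\Delta)}\langle a,\mathbf 1_{(v,w]}\rangle^2.$$

For all $a$, all $s\in V$ and all nodes $\omega$ of depth $k$,

$$|a|\le\sqrt2\,\|a\|_{Y^*},\qquad\|e_s\|_{Y^*}^2\le\varepsilon^{-1},\qquad\|\mathbf 1_{(o,\omega]}\|_Y\le k^\varepsilon. \tag{4.1}$$

The first bound uses only the blocks of order $0$, and by duality it gives $\|x\|_Y\le\sqrt2\,|x|$. The second uses $\sum_{j\ge0}4^{-j\varepsilon}\le1/\varepsilon$. The third uses the block $(o,d)$.

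**Lemma 4.1.** *There is a continuous mapping $B:Z_+\to Z^*$ such that $\|Bz\|_{Z^*}\le2\|z\|_Z$, $\langle Bz,z\rangle=\|z\|_Z^2$, and*

$$\langle Bz-Bz',z-z'\rangle\ge\frac{\varepsilon^2}{26}\,\|Q(z-z')\|_Y^2\qquad\forall\,z,z'\in Z_+. \tag{4.2}$$

*Proof. Step 1: a mapping on an orthant.* For a nonzero vector $y\ge0$, put $m=\|y\|_1$, $p=y/m$ and

$$\beta(y)_w=y_w-\frac{|y|^2}{m}=m\sum_{w'\ne w}p_{w'}(p_w-p_{w'}).$$

Set $\beta(0)=0$. Then $\beta$ is continuous, and

$$\langle\beta(y),y\rangle=0,\qquad|\beta(y)_w|\le m-y_w. \tag{4.3}$$

For a vector $h$ with coordinate sum $\bar h$, differentiation gives

$$\langle\beta'(y)h,h\rangle=|h|^2-2\bar h\langle p,h\rangle+\bar h^2|p|^2=|h-\bar hp|^2. \tag{4.4}$$

*Step 2: definition of $B$.* Let $\Delta=(v,j)$ and $h\in\mathbb R^{L(\Delta)}$. If $t$ is $v$ or a node of $\Delta$, put $h[t]=\sum_{w\succeq t}h_w$. For a block $\Gamma\subset\Delta$, put $h^\Gamma=(h[w])_{w\in L(\Gamma)}$. For $y\in\mathbb R_+^{L(\Delta)}$ and $0\le i\le j$, define $B_{\Delta,i}(y)$ by

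$$\langle B_{\Delta,i}(y),h\rangle=\sum_{\Gamma\subset\Delta\text{ of order }i}\langle\beta(y^\Gamma),h^\Gamma\rangle.$$

Given a leaf $w\in L(\Delta)$, let $v=s_0\prec s_1\prec\cdots$ be the nodes spaced $2^i$ apart on the path from $v$ to $w$. By (4.3),

$$|B_{\Delta,i}(y)_w|\le\sum_l\big(y[s_l]-y[s_{l+1}]\big)\le\|y\|_1.$$

This telescoping makes the bound independent of the depth.

Put $\theta_l=\frac\varepsilon2\,2^{-l\varepsilon}$, so that $\sum_{l\ge0}\theta_l\le1$, and define

$$(Bz)_\Delta=4^{j\varepsilon}\Big(\|z_\Delta\|_1\,(1,\dots,1)+\sum_{l=0}^j\theta_lB_{\Delta,j-l}(z_\Delta)\Big).$$

Then $\|(Bz)_\Delta\|_\infty\le2\cdot4^{j\varepsilon}\|z_\Delta\|_1$. Together with (4.3), this gives the first two assertions.

*Step 3: the derivative of $B$.* By continuity and integration along segments, (4.2) follows if we prove

$$\|Qh\|_Y^2\le26\,\varepsilon^{-2}\langle B'(z)h,h\rangle \tag{4.5}$$

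for all $h\in Z$ and all $z$ with strictly positive coordinates. Put

$$q_i(\Delta)^2=\sum_{\Gamma=(s,i)\subset\Delta}\ \sum_{w\in L(\Gamma)}\Big(h_\Delta[w]-h_\Delta[s]\frac{z_\Delta[w]}{z_\Delta[s]}\Big)^2,$$

$$R^2=\sum_{\Delta=(v,j)}4^{j\varepsilon}h_\Delta[v]^2,\qquad R_l^2=\sum_{\Delta=(v,j),\ j\ge l}4^{j\varepsilon}q_{j-l}(\Delta)^2.$$

By (4.4),

$$\langle B'(z)h,h\rangle=R^2+\sum_l\theta_lR_l^2.$$

*Step 4: a decomposition of $Qh$.* Fix $\Delta=(v,j)$. For $\Gamma=(s,i)\subset\Delta$, let

$$\pi_{\Delta,\Gamma}=\sum_{w\in L(\Gamma)}\frac{z_\Delta[w]}{z_\Delta[s]}\mathbf 1_{(s,w]}.$$

This is the image under $Q$ of a probability vector placed in the component $\Gamma$. Define

$$x_{\Delta,i}=\sum_{\Gamma=(s,i)\subset\Delta}h_\Delta[s]\,\pi_{\Delta,\Gamma}.$$

At a node $t$ of $\Gamma=(s,i)$, this vector takes the value $z_\Delta[t]\,h_\Delta[s]/z_\Delta[s]$.

The contribution $x_\Delta$ of $h_\Delta$ to $Qh$ takes the value $h_\Delta[t]$ at each node $t$ of $\Delta$. Write

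$$x_\Delta=x_{\Delta,j}+\sum_{i=0}^{j-1}(x_{\Delta,i}-x_{\Delta,i+1})+(x_\Delta-x_{\Delta,0}).$$

We sum the three kinds of terms over $\Delta$ separately.

First, $x_{\Delta,j}=h_\Delta[v]\,\pi_{\Delta,\Delta}$. The sum of these terms has $Y$-norm at most $R$.

Next, for $i<j$, comparison of the values at each node gives

$$x_{\Delta,i}-x_{\Delta,i+1}=\sum_w\Big(h_\Delta[w]-h_\Delta[s]\frac{z_\Delta[w]}{z_\Delta[s]}\Big)\pi_{\Delta,(w,i)}.$$

Here $w$ runs over the nodes of $\Delta$ whose depth is an odd multiple of $2^i$, and $s$ is the ancestor of $w$ at distance $2^i$. The squares of the coefficients add up to at most $q_i(\Delta)^2$. For a fixed value of $l=j-i$, each block $(w,i)$ arises from at most one $\Delta$. Hence the sum of all terms with this value of $l$ has $Y$-norm at most $2^{-l\varepsilon}R_l$.

Finally, $|x_\Delta-x_{\Delta,0}|=q_0(\Delta)$. The blocks of order $l$ are disjoint, so the sum of their terms has Euclidean norm at most $2^{-l\varepsilon}R_l$. Its $Y$-norm is at most $\sqrt2$ times this.

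Altogether,

$$\|Qh\|_Y\le R+(1+\sqrt2)\sum_l2^{-l\varepsilon}R_l\le R+\frac5\varepsilon\Big(\sum_l\theta_lR_l^2\Big)^{1/2}.$$

The Cauchy–Schwarz inequality gives (4.5). $\square$

**Lemma 4.2.** *There is an everywhere defined, possibly set-valued, maximal monotone operator $U_Y$ from $Y$ to $Y^*$ such that, for $a\in U_Yx$ and $a'\in U_Yx'$,*

$$\|a\|_{Y^*}\le\|x\|_Y,\qquad\langle a-a',x-x'\rangle\ge\frac{\varepsilon^2}{208}\|x-x'\|_Y^2. \tag{4.6}$$

*Proof.* Given $a\in Y^*$, use (F2) to choose $z\in Z_+$ with $Bz\ge Q^*a$ and $\langle Bz-Q^*a,z\rangle=0$. If $z'$ corresponds to $a'$, then

$$\langle a-a',Qz-Qz'\rangle\ge\langle Bz-Bz',z-z'\rangle.$$

By (4.2), $F_+(a):=Qz$ is well defined and $(\varepsilon^2/26)$-ism. The positive part $(Q^*a)_+$ is bounded coordinatewise by the absolute values of the coordinates of $Bz$. Therefore

$$\langle a,F_+(a)\rangle=\|z\|_Z^2\ge\tfrac14\|(Q^*a)_+\|_{Z^*}^2.$$

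The mapping $F(a)=4\big(F_+(a)-F_+(-a)\big)$ is then $(\varepsilon^2/208)$-ism, and

$$\langle a,F(a)\rangle\ge\|(Q^*a)_+\|_{Z^*}^2+\|(-Q^*a)_+\|_{Z^*}^2\ge\|a\|_{Y^*}^2.$$

By (F1), $F$ is onto, and $U_Y=F^{-1}$ has the required properties. $\square$

## 5. Reduction of the dimension and lower estimate

The space $Y$ has dimension $2^{k+1}-2$. We shall project it at random into $\mathbb R^n$. The projection is controlled only on vectors supported in small subtrees, so we add a convex term that forces all solutions to have such supports.

A *subtree* is a set $S\subset V$ that contains, with each node, all its ancestors in $V$. There are at most $4^{m+1}\le16^m$ subtrees with $m\ge1$ elements. Indeed, $S$ is determined by recording in breadth-first order, for $o$ and for each node of $S$, which children belong to $S$.

Let $\mathcal D$ be the set of weights $w\in\mathbb R_+^V$ with $w_s\ge w_t$ whenever $s\preceq t$. For $1\le p<2$ and $r=p/(2-p)$, define

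$$\|x\|_{(p)}^2=\min\Big\{\sum_{s\in V}\frac{x_s^2}{w_s}:\ w\in\mathcal D,\ \|w\|_r\le1\Big\},$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. The joint convexity of $x^2/w$ shows that $\|\cdot\|_{(p)}$ is a norm. It is invariant under changes of sign of the coordinates. We write $\|\cdot\|_\circ$ for the dual norm of $\|\cdot\|_{(1)}$.

**Lemma 5.1.** *The following statements hold.*

(1) *If $x$ is supported in a nonempty subtree $S$, then*
$$\|x\|_{(p)}\le(\#S)^{1/p-1/2}|x|,\qquad\|x\|_{(1)}\le(\#S)^{1-1/p}\|x\|_{(p)}.$$

(2) *If $b,b'$ are subgradients of $\frac12\|\cdot\|_{(p)}^2$ at $x,x'$, then*
$$\langle b-b',x-x'\rangle\ge\tfrac{p-1}2\|x-x'\|_{(p)}^2.$$

(3) *We have $\|b\|_\circ^2=\max_S(\#S)^{-1}\sum_{s\in S}b_s^2$, where $S$ runs over the nonempty subtrees.*

(4) *If $\|b\|_\circ\le1$ and $\langle b,x\rangle=\|x\|_{(1)}$, then $x$ is supported in a subtree $S$ with $\sum_{s\in S}b_s^2=\#S$.*

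*Proof.* (1) For the first bound, take $w=(\#S)^{-1/r}\mathbf 1_S$. For the second, restrict an optimal weight for $\|x\|_{(p)}$ to $S$. The restriction belongs to $\mathcal D$ and has $\ell_1$-norm at most $(\#S)^{1-1/r}=(\#S)^{2-2/p}$.

(2) Let $w^\pm$ be optimal weights for $x\pm h$. The weight $w=\big(((w^+)^r+(w^-)^r)/2\big)^{1/r}$ is admissible. The two-point inequality (see [4]), followed by Hölder's inequality, gives

$$x_s^2+(p-1)h_s^2\le\Big(\frac{|x_s+h_s|^p+|x_s-h_s|^p}2\Big)^{2/p}\le\frac{w_s}2\Big(\frac{(x_s+h_s)^2}{w_s^+}+\frac{(x_s-h_s)^2}{w_s^-}\Big).$$

Divide by $w_s$ and sum over $s$. For $\phi=\frac12\|\cdot\|_{(p)}^2$, this yields the first inequality in

$$\tfrac{p-1}4\|x-x'\|_{(p)}^2\le\phi(x)+\phi(x')-2\phi\Big(\frac{x+x'}2\Big)\le\tfrac12\langle b-b',x-x'\rangle.$$

The second is the sum of two subgradient inequalities.

(3) The unit ball of $\|\cdot\|_{(1)}$ is the union of the ellipsoids $\{\sum x_s^2/w_s\le1\}$. Hence $\|b\|_\circ^2$ is the maximum of $\sum w_sb_s^2$ over $w\in\mathcal D$ with $\|w\|_1=1$. Decomposing by level sets shows that each such $w$ is a convex combination of the vectors $\mathbf 1_S/\#S$.

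(4) The function $\psi(S)=\#S-\sum_{s\in S}b_s^2$ is nonnegative on subtrees, and

$$\psi(S\cup S')+\psi(S\cap S')=\psi(S)+\psi(S').$$

So the union $S_0$ of all subtrees on which $\psi$ vanishes satisfies $\psi(S_0)=0$. Suppose that $x_s\ne0$ for some $s\notin S_0$. A small change of $b_s$ would then increase $\langle b,x\rangle$ and keep $\|b\|_\circ\le1$, which is impossible. $\square$

**Lemma 5.2.** *There is an absolute constant $C_0$ with the following property. For all $n$ and $k$ there is a linear map $G:\mathbb R^V\to\mathbb R^n$, with Euclidean unit columns $g_s=Ge_s$, such that*

$$|(G^*u)\mathbf 1_S|\le C_0\big(1+\sqrt{\#S/n}\big)|u| \tag{5.1}$$

*for all $u\in\mathbb R^n$ and all subtrees $S$, and such that the vectors $\xi^s=G^*g_s-e_s$ satisfy*

$$\frac1k\sum_{l=1}^k2^{-l}\sum_{s\text{ of depth }l}\|\xi^s\|_\circ^2\le\frac{C_0^2}n. \tag{5.2}$$

*Proof.* Choose the entries of $G$ independently and uniformly from $\{\pm n^{-1/2}\}$. An $n\times m$ matrix of independent signs has norm at most $C(\sqrt n+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ [21, Theorem 4.4.5]. Apply this with $t=3\sqrt m$ to the columns indexed by each subtree of size $m$. For large $C_0$, the probability that (5.1) fails is at most $\sum_{m\ge1}2\cdot16^me^{-9m}<1/2$.

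Fix $s$ and condition on $g_s$. We have $\xi_s^s=0$. The other coordinates of $\sqrt n\,\xi^s$ are independent normalized sums of signs, so $\mathbb E\exp(n(\xi_t^s)^2/4)\le\sqrt2$. Lemma 5.1(3) and a union bound give

$$\mathbb P\big(n\|\xi^s\|_\circ^2>y\big)\le\sum_{m\ge1}\big(16\sqrt2\,e^{-y/4}\big)^m\le Ce^{-y/4}\qquad(y\ge16).$$

Thus $\mathbb E\|\xi^s\|_\circ^2\le C/n$ for every $s$. By Markov's inequality, (5.2) also fails with probability less than $1/2$ when $C_0$ is large. $\square$

We can now prove the main result.

**Theorem 5.3.** *For every $n\ge1$ and $0<\varepsilon\le1/4$ there is an $n$-dimensional normed space $E$ with the following properties.*

(i) *There is a $c\varepsilon^2$-ism mapping $A:E\to E^*$ with $A(0)=0$ and $\langle Au,u\rangle\ge\|u\|^2/4$ for all $u$.*

(ii) *There are martingale differences $d_l$ in $E$ with*
$$\Big(\mathbb E\Big\|\sum_ld_l\Big\|\Big)^2\ge c\,\varepsilon\,n^{1/2-2\varepsilon}\sum_l\mathbb E\|d_l\|^2>0.$$

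*Consequently, $\kappa(E)\le C\varepsilon^{-2}$ and $\kappa_{\rm pot}(E)\ge c\,\varepsilon\,n^{1/2-2\varepsilon}$.*

*Proof.* Put $\Lambda=4C_0+3$ and $p=1+\varepsilon$. If $n^{(1-\varepsilon)/2}<\Lambda$, then $n$ is bounded by an absolute constant, and Euclidean space has the required properties. Otherwise, let $k$ be the largest power of $2$ with

$$k\le\Lambda^{-1}n^{(1-\varepsilon)/2}. \tag{5.3}$$

Take $Y$ and $U_Y$ from Section 4, and $G$ from Lemma 5.2.

*Step 1: the space and the mapping.* Put

$$\nu(x)=k^{-1/p}\|x\|_{(p)},\qquad\rho(x)=\Lambda n^{-1/2}\|x\|_{(1)}.$$

On $W=\mathbb R^n\times\mathbb R^V$, define

$$\|(y,x)\|_W=|y|+\|x\|_Y+\nu(x)+\rho(x),\qquad P(y,x)=y+Gx.$$

Let $E$ be $\mathbb R^n$ with the norm $\|u\|_E=\|P^*u\|_{W^*}$. Then $\|P\zeta\|_{E^*}\le\|\zeta\|_W$ for all $\zeta\in W$.

Consider the operator

$$\mathcal M(y,x)=\{y\}\times\big(U_Yx+\partial(\tfrac12\nu^2)(x)\big)+\partial\big(\tfrac12\|\cdot\|_W^2\big)(y,x).$$

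It is maximal monotone by (F1). By (4.6), every $\zeta^*\in\mathcal M\zeta$ satisfies

$$\langle\zeta^*,\zeta\rangle\ge\|\zeta\|_W^2,\qquad\|\zeta^*\|_{W^*}\le2\|\zeta\|_W. \tag{5.4}$$

So $\mathcal M$ is onto. For $u\in E$, choose $\zeta=(y,x)$ with

$$P^*u=(u,G^*u)\in\mathcal M\zeta, \tag{5.5}$$

and set $Au=P\zeta$. By (5.4), $A(0)=0$ and $\langle Au,u\rangle\ge\|\zeta\|_W^2\ge\|u\|_E^2/4$.

*Step 2: in (5.5), $x$ is supported in a subtree with at most $n$ nodes.* We may assume that $x\ne0$. Put $\tau=\|\zeta\|_W$. The subdifferential of $\frac12\|\cdot\|_W^2$ at $\zeta$ is $\tau$ times the sum of the subdifferentials of the four terms of the norm. Hence (5.5) gives $|u|\le2\tau$ and

$$G^*u=a+b^0+\tau\Lambda n^{-1/2}\,b.$$

Here $\|a\|_{Y^*}\le2\tau$, the vector $b^0$ is a nonnegative multiple of a subgradient of $\nu$ at $x$, and $b$ is a subgradient of $\|\cdot\|_{(1)}$ at $x$. By (4.1), $|a|\le3\tau$.

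Both norms are invariant under changes of sign, so $b_s^0x_s\ge0$ and $b_sx_s\ge0$ for every $s$. It follows that

$$\tau\Lambda n^{-1/2}|b_s|\le|(G^*u-a)_s|\qquad\text{whenever }x_s\ne0.$$

The restriction of $b$ to the support of $x$ satisfies the hypotheses of Lemma 5.1(4). So $x$ is supported in a subtree $S$ with $\#S=\sum_{x_s\ne0}b_s^2$. By (5.1),

$$\tau\Lambda\sqrt{\#S/n}\le|(G^*u)\mathbf 1_S|+|a|\le2C_0\tau\big(1+\sqrt{\#S/n}\big)+3\tau.$$

Since $\Lambda=4C_0+3$, this gives $\#S\le n$.

*Step 3: inverse-strong monotonicity.* Let $\zeta=(y,x)$ and $\zeta'=(y',x')$ correspond to $u$ and $u'$. By Step 2, $h=x-x'$ is supported in a subtree with at most $2n$ nodes. Condition (5.3) implies $k^{1/p}\le n^{1/p-1/2}$. Lemma 5.1(1) therefore gives

$$\rho(h)\le\Lambda n^{-1/2}(2n)^{1-1/p}k^{1/p}\,\nu(h)\le2\Lambda\,\nu(h).$$

Combining this with (4.6) and Lemma 5.1(2), we obtain

$$\begin{aligned}\langle Au-Au',u-u'\rangle&=\langle P^*u-P^*u',\zeta-\zeta'\rangle\\&\ge|y-y'|^2+\frac{\varepsilon^2}{208}\|h\|_Y^2+\frac\varepsilon2\,\nu(h)^2\\&\ge c\varepsilon^2\|\zeta-\zeta'\|_W^2\ \ge\ c\varepsilon^2\|Au-Au'\|_{E^*}^2.\end{aligned}$$

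This proves (i).

*Step 4: the martingale.* Let $\omega$ be a uniformly random node of depth $k$. Let $s_l\preceq\omega$ be the node of depth $l$ on its path, and let $s_l'$ be the sibling of $s_l$. Then

$$d_l=g_{s_l}-g_{s_l'},\qquad l=1,\dots,k,$$

are martingale differences. Both $s_l$ and $s_l'$ are uniformly distributed on level $l$.

We have $\langle g_s,P(y,x)\rangle=\langle g_s,y\rangle+x_s+\langle\xi^s,x\rangle$. Together with (4.1), this shows that

$$\|g_s\|_E^2\le\varepsilon^{-1}+\Lambda^{-2}n\|\xi^s\|_\circ^2.$$

Hence, by (5.2),

$$\sum_l\mathbb E\|d_l\|_E^2\le4k(\varepsilon^{-1}+1)\le5k/\varepsilon. \tag{5.6}$$

Put $x_\omega=\mathbf 1_{(o,\omega]}$. Lemma 5.1(1) gives $\nu(x_\omega)\le1$ and $\|x_\omega\|_{(1)}\le k$. By (4.1) and (5.3),

$$\|Gx_\omega\|_{E^*}\le k^\varepsilon+1+\Lambda kn^{-1/2}\le3k^\varepsilon.$$

On the other hand, (5.2) and (5.3) imply

$$\mathbb E\Big\langle\sum_ld_l,Gx_\omega\Big\rangle=k+\sum_l\mathbb E\langle\xi^{s_l}-\xi^{s_l'},x_\omega\rangle\ge k-\frac{2C_0k^2}{\sqrt n}\ge\frac k2.$$

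Thus $\mathbb E\|\sum d_l\|_E\ge k^{1-\varepsilon}/6$. With (5.6), we conclude that

$$\frac{(\mathbb E\|\sum d_l\|_E)^2}{\sum\mathbb E\|d_l\|_E^2}\ge\frac{\varepsilon k^{1-2\varepsilon}}{180}\ge c\,\varepsilon\,n^{(1-\varepsilon)(1-2\varepsilon)/2}\ge c\,\varepsilon\,n^{1/2-2\varepsilon}.$$

This proves (ii). The last assertion follows from (i), (ii) and Lemma 3.1. $\square$

The next result shows that Theorem 3.2 is sharp, up to logarithms, for every size of $\kappa(E)$.

**Theorem 5.4.** *For all integers $n\ge2$ and $1\le m\le n$, there is an $n$-dimensional normed space $E$ with*

$$\kappa(E)\le Cm\log^2n,\qquad\kappa_{\rm pot}(E)\ge\tfrac14M(E)^2\ge\frac{c\sqrt{nm}}{\log n}.$$

*In particular, (1.2) holds, and*

$$\frac{c\,n^{1/4}}{\log^{3/2}n}\le\sup_{\dim E=n}\frac{M(E)}{T(E)}\le Cn^{1/4}. \tag{5.7}$$

*Proof.* Take $E_0$ from Theorem 5.3, with dimension $\lfloor n/m\rfloor$ and $\varepsilon=1/(4\log_2n)$.

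Applying mappings coordinatewise shows that $\kappa$ of an $\ell_2$-sum is at most the largest $\kappa$ of a summand. The $\ell_1$- and $\ell_2$-norms on $E_0^m$ differ by a factor of at most $\sqrt m$, and so do their duals. Hence $\kappa(\ell_1^m(E_0))\le m\,\kappa(E_0)$.

Now run independent copies of the martingale of Theorem 5.3(ii), one after another, in the $m$ summands. This multiplies both $\mathbb E\|\sum d_l\|$ and $\sum\mathbb E\|d_l\|^2$ by $m$. Therefore

$$M(\ell_1^m(E_0))^2\ge c\,\varepsilon\,m\lfloor n/m\rfloor^{1/2-2\varepsilon}\ge\frac{c\sqrt{nm}}{\log n}.$$

Let $E$ be the $\ell_2$-sum of $\ell_1^m(E_0)$ and a Euclidean space of the remaining dimension.

The lower bounds in (1.2) and (5.7) follow from the case $m=1$ and Lemma 3.1. The upper bounds follow from Theorem 3.2, since $\kappa(E)\ge1$, $T(E)\ge1$ and $M(E)^2\le304\sqrt n\,T(E)$. $\square$

## 6. Galerkin approximation and regularization

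The gap also occurs along the Galerkin subspaces of a single Banach space.

**Theorem 6.1.** *Let $0<\varepsilon<1/4$. There are a separable reflexive Banach space $E$, norm-one projections $P_j$ onto increasing subspaces $E_j$ of finite dimensions $n_j\to\infty$ with $P_ju\to u$ for all $u$, and an inverse-strongly monotone mapping $A:E\to E^*$, such that:*

(1) *the equation $Au=0$ and its Galerkin approximations on all finite-dimensional subspaces have condition number at most $C\varepsilon^{-2}$;*

(2) *$c\,\varepsilon\,n_j^{1/2-2\varepsilon}\le\kappa_{\rm pot}(E_j)\le C\varepsilon^{-1}n_j^{1/2}$ for all $j$.*

*Proof.* Let $E$ be the $\ell_2$-sum of the spaces of Theorem 5.3 of dimensions $2,4,8,\dots$, and let $A$ be the direct sum of the corresponding mappings. Then $A(0)=0$, $A$ is $c\varepsilon^2$-ism, and $\langle Au,u\rangle\ge\|u\|^2/4$. These properties pass to the mapping $u\mapsto(Au)|_H$ on any subspace $H$. This proves (1).

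Let $P_j$ project onto the first $j$ summands. The last of them has dimension at least $n_j/2$, so Theorem 5.3(ii) and Lemma 3.1 give the lower bound in (2). The upper bound follows from (1) and Theorem 3.2. $\square$

We return to (1.1) on a finite-dimensional space $X$, with $N$, $\mu$ and $x^+$ fixed. Call a stabilizer $U$ *normalized* if all its values at $x$ have norm at most $\|x\|$, as is the case for the duality mapping. Call it *$L$-stable* if, for all continuous monotone $A_i:X\to X^*$ and all $\alpha>0$, the equation is solvable for all data and

$$\|x-x'\|\le L\,(1+N\alpha^\mu)\,\frac\delta\alpha \tag{6.1}$$

whenever $x,x'$ are solutions for data that differ by at most $\delta$ in each component. For set-valued $U$, we read (1.1) as an inclusion.

**Theorem 6.2.** *For every $n\ge1$ and $0<\varepsilon\le1/4$ there is an $n$-dimensional normed space $X$ such that:*

(1) *some continuous normalized stabilizer on $X$ is $C\varepsilon^{-2}$-stable;*

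(2) *if the subdifferential of a finite convex function on $X$ is normalized and $L$-stable, then $L\ge c\,\varepsilon\,n^{1/2-2\varepsilon}$.*

*Proof.* Let $X=E^*$, with $E$ and $A$ from Theorem 5.3.

(1) Choose a Euclidean structure with $|u|\le\|u\|_E$. Its identity $I:E\to E^*$ is 1-ism. Hence $4A+I$ is $c\varepsilon^2$-ism and satisfies $\langle(4A+I)u,u\rangle\ge\|u\|_E^2$. It is continuous and strongly monotone in the Euclidean norm, so it is a homeomorphism. Its inverse $U$ is normalized, and

$$\langle Ux-Ux',x-x'\rangle\ge c\varepsilon^2\|x-x'\|_X^2.$$

Equation (1.1) is solvable by (F1), applied after subtracting the value of the operator at $0$. Subtracting two such equations and pairing with $x-x'$ gives (6.1) with $L=C\varepsilon^{-2}$.

(2) Let $U=\partial\Omega$. Take all $A_i=0$, and take $f_i^\delta=0$ for $i\ge1$. The solutions are then $x^++U^{-1}(f_0^\delta/\alpha)$. By (6.1), $U^{-1}=\partial\Omega^*$ is everywhere defined, single-valued and $L(1+N\alpha^\mu)$-Lipschitz for every $\alpha>0$. It is therefore $L$-Lipschitz, and by (F3) it is a potential $1/L$-ism mapping. Normalization gives $U^{-1}(0)=0$ and $\|u\|\le\|U^{-1}u\|$. Hence $L\ge\kappa_{\rm pot}(E)$, and Theorem 5.3 applies. $\square$

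**Remark 6.1.** The results concern condition numbers and stability constants, and they do not change the powers of $\delta$ in convergence rates. The spaces are obtained by a random choice, and evaluating $A$ through (5.5) involves exponentially many auxiliary variables, so no efficient algorithm is claimed. We have not determined whether the logarithmic factors in (1.2) and (5.7) are needed.

## References

[1] Y. Alber and I. Ryazantseva, *Nonlinear Ill-Posed Problems of Monotone Type*, Springer, Dordrecht, 2006.

[2] J.-B. Baillon and G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math. **26** (1977), 137–150.

[3] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, 1–58, MSRI Publ. **31**, Cambridge Univ. Press, 1997.

[4] K. Ball, E. A. Carlen, and E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. **115** (1994), 463–482.

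[5] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, *Model-based compressive sensing*, IEEE Trans. Inform. Theory **56** (2010), 1982–2001.

[6] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, *Simultaneous analysis of Lasso and Dantzig selector*, Ann. Statist. **37** (2009), 1705–1732.

[7] J. Borwein, A. J. Guirao, P. Hájek, and J. Vanderwerff, *Uniformly convex functions on Banach spaces*, Proc. Amer. Math. Soc. **137** (2009), 1081–1091.

[8] N. Buong, *Regularization for unconstrained vector optimization of convex functionals in Banach spaces*, Comput. Math. Math. Phys. **46** (2006), 354–360.

[9] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, *Randomized smoothing for stochastic optimization*, SIAM J. Optim. **22** (2012), 674–701.

[10] M. Grasmair and F. Hildrum, *Subgradient-based Lavrentiev regularisation of monotone ill-posed problems*, arXiv:2005.08917.

[11] T. T. Huong, J. K. Kim, and N. T. T. Thuy, *Regularization for the problem of finding a solution of a system of nonlinear monotone ill-posed equations in Banach spaces*, J. Korean Math. Soc. **55** (2018), 849–875.

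[12] R. C. James, *Nonreflexive spaces of type 2*, Israel J. Math. **30** (1978), 1–13.

[13] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

[14] C. A. Micchelli, J. M. Morales, and M. Pontil, *Regularizers for structured sparsity*, Adv. Comput. Math. **38** (2013), 455–489.

[15] G. Obozinski and F. Bach, *Convex relaxation for combinatorial penalties*, arXiv:1205.1240.

[16] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), 326–350.

[17] G. Pisier, *Un exemple concernant la super-réflexivité*, Séminaire Maurey–Schwartz 1974–1975, Annexe 2, École Polytechnique, Paris, 1975.

[18] G. Pisier and Q. Xu, *Random series in the real interpolation spaces between the spaces $v_p$*, in Geometrical Aspects of Functional Analysis, 185–209, Lecture Notes in Math. **1267**, Springer, Berlin, 1987.

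[19] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[20] N. Srebro, K. Sridharan, and A. Tewari, *On the universality of online mirror descent*, Advances in Neural Information Processing Systems **24** (2011); arXiv:1107.4080.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, Cambridge, 2018.
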